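\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oracle}{\mathcal{O}}
\newcommand{\Copies}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}

\title{Stochastic Doubly-Efficient Debate via a Two-Sample Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bip} state that debate with cross-examination can verify any
$K$-Lipschitz computation with a stochastic oracle, using efficient provers
and only $O(K^2)$ oracle queries by the verifier. We give a one-page proof of
this theorem with the same parameters. Independent copies of a prover already
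form a stochastic oracle. We run the computation on that oracle, and let the
opposing prover choose one query on which to compare it with the real one.
The analysis needs no induction and uses the Lipschitz condition once. It also
closes a gap: under the stated Lipschitz condition, a prover can defeat the
original protocol by adapting its bias to the history of the debate.
\end{abstract}

\section{Introduction}

An AI system may carry out a task that involves far more judgement calls than
its supervisors can review. Debate \citep{ica} addresses this by having a
second system look for mistakes, so that a human only rules on the point in
dispute. In \emph{doubly-efficient debate} \citep{bip}, the task is a
time-$T$ machine $M$, human judgement is an oracle $\Oracle$, and the honest
debater must win without working much harder than $M$.

The difficult case is that of a random oracle answer. Suppose a model audits
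thousands of safety reports and must decide, for each, whether a reviewer would
find it adequate. Reviewers disagree, so no single verdict can be shown to be
a lie. Only the frequency of a verdict can be checked, and only approximately.
The main theorem of \citet{bip} says that this is enough, provided the
acceptance probability of $M$ is Lipschitz in the probabilities of the oracle.

Their protocol has prover $A$ forecast the probability of each step. The
provers jointly sample a bit from the forecast, and prover $B$ may abort to
have the forecast checked. The analysis must then relate a sequence of
approximate forecasts to a run of $M$ on some nearby oracle. It does so through
two backward inductions, two auxiliary machines, and a three-way split
according to the size of the error in a forecast.

We avoid this work by never asking for a forecast. Cross-examination lets us
put a query to a fresh copy of $A$ that has seen nothing else. Whether or not
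$A$ is honest, the reply is an independent bit whose distribution depends only
on the query. Thus the copies of $A$ \emph{are} an oracle, and the Lipschitz
condition applies to them as it stands.

\subsection{Our Results}

In Section~\ref{sec:stochastic} we obtain Theorem~6.2 of \citet{bip} with its
original running times, query bound, completeness and
soundness.\footnote{Numbered references to that paper follow the arXiv version
of November 2023.} The protocol runs $M$ with copies of $A$ in place of
$\Oracle$, and then $B$ challenges one step. An honest $A$ just relays answers
of $\Oracle$, so the run has exactly the right distribution and completeness is
immediate. For a dishonest $A$ there are two cases. If its copies are far from
$\Oracle$ on a query of the run, sampling exposes this. Otherwise the run is
also a run of $M$ on an oracle close to $\Oracle$, and such runs are unlikely
to accept. The full proof, in Appendix~\ref{app:proof}, relies on no outside
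result except Hoeffding's inequality.

Some change of protocol is necessary. Proposition~\ref{prop:example} gives a
$2$-Lipschitz machine on which the original protocol accepts a false claim with
probability above $0.99$. The proof of our theorem does not depend on this
example. Section~\ref{sec:witness} extends the theorem to debates with a
witness.

\section{Related work}

The closest work is \citet{bip}, to which the model and the statement of the
theorem are due. We also take from it the idea that $B$ names one step of a
transcript for the verifier to check, and that the provers generate randomness
jointly. The same stochastic protocol is restated by \citet{hzx}.

The only other proof we know of is the Lean~4 formalization that accompanies
that paper \citep{lean}. It treats a variant of the same protocol, with
forecasts, aborts and estimation by all three parties. To our recollection, its
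oracles take the entire history as their argument, a setting in which the
problem in Proposition~\ref{prop:example} does not arise. We also recall that
it ``snaps'' the prover to a nearby oracle, keeping the prover's probabilities
where they are accurate and substituting the true ones elsewhere. The oracle
$\Oracle'$ in our soundness proof is that device. What we add is the protocol
in which copies of $A$ supply the answers themselves. This removes forecasts,
aborts, real-valued coin flipping and all estimation by $A$, and makes the
device valid for arbitrary oracle machines.

That a prover without memory behaves like an oracle is a classical observation
about multi-prover proofs \citep{frs}, and it underlies cross-examination as
proposed by \citet{bc}. It is used to commit a prover to a proof string in
prover-estimator debate \citep{ped} and in rewindable interactive proofs
\citep{gkrx}. Here it commits the prover to a distribution for each query. Our
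counterexample rests on the familiar power of small history-dependent biases,
as in the sources of \citet{sv}. Other recent work studies the query complexity
of debate \citep{dqc}, recursive debate \citep{lxcb}, and oversight with a
single prover \citep{ckx}, with guarantees different from the one considered
here.

\section{Preliminaries}

A \emph{stochastic oracle} $\Oracle$ answers each query $z\in\{0,1\}^l$ with an
independent bit of mean $p_{\Oracle}(z)$. We write
$\|\Oracle-\Oracle'\|=\max_z|p_{\Oracle}(z)-p_{\Oracle'}(z)|$. A probabilistic
oracle machine $M$ \emph{decides} $L$ with oracle $\Oracle$ if
$\Pr[M^{\Oracle}(x)=1]$ is above $\frac23$ for $x\in L$ and below $\frac13$ for
$x\notin L$.

We use the transcript model and cost conventions of \citet{bip}. A run of $M$
on $x$ is recorded as a string $y\in\{0,1\}^T$ whose last bit is the output.
Step $t$ reads a set $I(t)=I_{M,x}(t)$ of $O(l)$ earlier coordinates, and is of
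one of three kinds:
\begin{itemize}
\item a \emph{deterministic step}, where $y_t=f_t(y_{I(t)})$ for a function
$f_t$ given by $M$ and $x$;
\item a \emph{coin step}, where $y_t$ is a fresh uniform bit;
\item a \emph{query step}, where $y_t$ is the oracle's answer to $y_{I(t)}$.
\end{itemize}
Looking up and evaluating a single step takes time $O(l\log T)$, and simulating
all the steps in order takes time $O(T\log T)$. Once a query has been written,
each time it is asked costs one step.

We use Hoeffding's inequality \citep{hoeffding} in the following form. If $S$
is a sum of $N$ independent random variables, each confined to an interval of
length one, then
\begin{equation}\label{eq:hoeffding}
\Pr\big[\,|S-\mathbb{E}S|\ge s\,\big]\le 2e^{-2s^2/N}\qquad\text{for all }s>0 .
\end{equation}

\section{Debate}

In a debate, provers $A$ and $B$ exchange public messages about an input $x$,
after which a verifier $V$ outputs a bit. All three can query $\Oracle$. The
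two messages of a round are simultaneous: each depends only on earlier rounds.

\begin{definition}[\citealp{bip}]
The triple $(A,B,V)$ is a \emph{$(P_{\rm time},V_{\rm time},q)$-debate
protocol} if each prover takes time at most $P_{\rm time}$, and $V$ takes time
at most $V_{\rm time}$ and asks at most $q$ oracle queries. It decides $L$ with
completeness $c$ and soundness $s$ if the following hold, with no time bound on
$A'$ or $B'$.
\begin{itemize}
\item \textbf{Completeness:} for $x\in L$ and every $B'$, the debate $(A,B',V)$
outputs $1$ with probability at least $c$.
\item \textbf{Soundness:} for $x\notin L$ and every $A'$, the debate $(A',B,V)$
outputs $1$ with probability at most $s$.
\end{itemize}
\end{definition}

\subsection{Cross-examination}

With \emph{cross-examination} \citep[Definition~5.2]{bip}, the verifier has
random access to the transcript, and any party may query independent,
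non-communicating copies of either prover. A copy is a new instance of that
prover's machine, with fresh randomness, which is given $x$ and the question
and nothing else. A query to a copy is charged like a query to $\Oracle$. As in
Step~2(b) of the original protocol, the rules may prescribe a question to a
copy as a move of the debate, and its reply is then public. Whenever a bit is
expected, anything other than $1$ is read as $0$.

\section{Stochastic debate}\label{sec:stochastic}

\begin{definition}\label{def:lip}
$M$ is \emph{$K$-Lipschitz at $\Oracle$} if every input $x$ and every
stochastic oracle $\Oracle'$ satisfy
\[
\big|\Pr[M^{\Oracle'}(x)=1]-\Pr[M^{\Oracle}(x)=1]\big|
\le K\,\|\Oracle'-\Oracle\| .
\]
\end{definition}

\citet{bip} ask for a strict inequality, so their hypothesis implies this one.
The condition persists when $K$ is increased. As usual, and as their rounding
of $150K$ up to an integer requires, we read $K$ as $\max\{K,1\}$ in the bounds.

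\begin{theorem}\label{thm:main}
Suppose that $M$ decides $L$ with a stochastic oracle $\Oracle$, is
$K$-Lipschitz at $\Oracle$, runs in time $T$, and asks queries of length $l$.
Then an
\[
\big(O(K^2T\log T),\ O(K^2+l\log T),\ O(K^2)\big)\text{-debate protocol}
\]
with cross-examination decides $L$ with completeness $\frac35$ and soundness
$\frac25$.
\end{theorem}

The protocol is given in Figure~\ref{fig:protocol} and analyzed in
Appendix~\ref{app:proof}. It uses a single statistic. To compute $D_m(z)$, put
the question $z$ to $m$ fresh copies of $A$, put it $m$ times to $\Oracle$, and
set
\[
D_m(z)=(\text{mean of the copies' replies})-(\text{mean of the oracle's answers}).
\]
The parameters are
\[
\eps=\frac1{100K},\qquad
r=\big\lceil\eps^{-2}\ln 200\big\rceil,\qquad
R=\big\lceil\eps^{-2}\ln(200T)\big\rceil .
\]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Debate protocol with copies of $A$ as the oracle}
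\begin{enumerate}
\item For $t=1,\dots,T$, a bit $a_t$ is added to the transcript.
  \begin{enumerate}
  \item At a deterministic step, $A$ announces $a_t$.
  \item At a coin step, $A$ and $B$ each send a bit in the same round, and
  $a_t$ is their XOR.
  \item At a query step, a fresh copy of $A$ is shown $z_t=a_{I(t)}$, and $a_t$
  is its reply.
  \end{enumerate}
\item $B$ names a step $t$. (An invalid name is read as $t=1$.)
\item $V$ outputs $1$ unless one of the following holds:
  \begin{enumerate}
  \item $a_T=0$;
  \item $t$ is a deterministic step and $a_t\ne f_t(a_{I(t)})$;
  \item $t$ is a query step and $V$, computing $D_r(z_t)$, finds
  $|D_r(z_t)|\ge\eps$.
  \end{enumerate}
\end{enumerate}
\textbf{Honest $A$} announces $f_t(a_{I(t)})$ in 1(a) and sends uniform bits in
1(b). A copy of $A$ passes its question to $\Oracle$ and returns the answer.

\smallskip
\textbf{Honest $B$} sends uniform bits in 1(b). In Step 2 it names the first
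incorrect deterministic step, if there is one. Otherwise it computes $D_R(z_t)$
for every query step $t$, and names one that maximizes $|D_R(z_t)|$ (or any
step, if there are no queries).
\end{minipage}}
\caption{The protocol for Theorem~\ref{thm:main}.}
\label{fig:protocol}
\end{figure}

\paragraph{An Example for Theorem~\ref{thm:main}.}
In the audit of safety reports, each report goes to an instance of $A$ with an
empty context, which gives a verdict as a random reviewer would. The main
instance of $A$ does the bookkeeping. If the bookkeeping is right, $B$ picks
the report on which $A$ seems least like the reviewers. That report is sent to
$r$ reviewers and to $r$ new instances of $A$, and the two approval rates are
compared. An instance cannot tell whether it is serving the audit or the test.

\paragraph{Why the copies see only the query.}
Definition~\ref{def:lip} concerns oracles that are fixed before the run starts.
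A prover who sees the history can choose the direction of its errors during the
run, and the definition gives no control over that.

\begin{proposition}\label{prop:example}
There are an oracle $\Oracle$, a machine $M$ that is $2$-Lipschitz at $\Oracle$
and decides the empty language, and a prover $A'$, such that the protocol in
Figure~1 of \citet{bip}, with $K=2$, outputs $1$ with probability above $0.99$
against every $B$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. In the original analysis, the
inductive hypothesis supplies a nearby oracle for each history, but the
inductive step uses the same oracle for both continuations $a_t=0$ and $a_t=1$.
In the example these continuations need different oracles.

\section{Doubly-efficient debate with a witness}\label{sec:witness}

Say that $M$ is an $\textsc{MA}^{\Oracle}$ verifier for $L$ if, for witnesses
$w$ of a fixed polynomial length, each $x\in L$ has a $w$ with
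$\Pr[M^{\Oracle}(x,w)=1]>\frac23$, while for $x\notin L$ this probability is
below $\frac13$ for all $w$. We also recover Theorem~7.2 of \citet{bip}.

\begin{theorem}\label{thm:witness}
The conclusion of Theorem~\ref{thm:main} holds if $M$ is instead a
$K$-Lipschitz $\textsc{MA}^{\Oracle}$ verifier for $L$, and the honest $A$ is
given a valid witness when $x\in L$.
\end{theorem}

The proof is in Appendix~\ref{app:witness}.

\section{Conclusion and Open Problems}

Once copies of a prover play the role of the oracle, stochastic debate reduces
to checking one deterministic step or comparing two coins.

\paragraph{The Independence of the Copies:} Our protocol uses cross-examination
to keep the history away from whoever answers a query, whereas the original
protocol used it to flip coins. Does Theorem~\ref{thm:main} still hold, under
Definition~\ref{def:lip}, if the parties have public coins and random access to
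the transcript but cannot query copies?

\clearpage
\appendix

\section{Proof for Stochastic Debate}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ and the machine playing the role of $A$, honest or not. Its copies are
independent and see only $x$ and their question, so their replies form a
stochastic oracle $\Copies$. Let $\Delta(z)=p_{\Copies}(z)-p_{\Oracle}(z)$.
Applying \eqref{eq:hoeffding} to the $2m$ terms of $mD_m(z)$ gives
$\Pr[|D_m(z)-\Delta(z)|\ge\eps]\le2e^{-m\eps^2}$. Hence, for every $z$,
\begin{equation}\label{eq:test}
\Pr\big[|D_r(z)-\Delta(z)|\ge\eps\big]\le\frac1{100},
\qquad
\Pr\big[|D_R(z)-\Delta(z)|\ge\eps\big]\le\frac1{100T}.
\end{equation}
The samples are fresh, so these bounds also hold conditioned on everything that
came before. Likewise, if either prover is honest, the bit $a_t$ at a coin step
is uniform conditioned on the past.

\paragraph{Completeness}
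Let $x\in L$ and let $A$ be honest. Then $\Copies$ has the same distribution as
$\Oracle$, so $\Delta\equiv0$, and $a$ is distributed exactly as a transcript
of $M^{\Oracle}(x)$, whatever $B'$ does. Thus 3(a) occurs with probability
below $\frac13$, 3(b) never occurs, and by \eqref{eq:test} 3(c) occurs with
probability at most $\frac1{100}$. So $V$ outputs $1$ with probability at least
$\frac23-\frac1{100}>\frac35$.

\paragraph{Soundness}
Let $x\notin L$ and let $B$ be honest. Call a query $z$ \emph{bad} if
$|\Delta(z)|>4\eps$. Call a string $y\in\{0,1\}^T$ \emph{clean} if its
deterministic steps are all correct and none of its queries $y_{I(t)}$ is bad.

\emph{Clean transcripts rarely accept.}
Let $\Oracle'$ answer as $\Oracle$ on bad queries and as $\Copies$ on all
others, so that $\|\Oracle'-\Oracle\|\le4\eps$. For clean $y$, write
$\Pr[a=y]$ as the product of the factors $\Pr[a_t=y_t\mid a_{<t}=y_{<t}]$. The
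factor is at most $1$ at a deterministic step, is $\frac12$ at a coin step, and
is $\Pr[\Oracle'(y_{I(t)})=y_t]$ at a query step. Therefore
\[
\Pr[a=y]\le\Pr\big[M^{\Oracle'}(x)\text{ has transcript }y\big].
\]
Summing over clean $y$ with $y_T=1$ and using the Lipschitz condition,
\begin{equation}\label{eq:clean}
\Pr[a\text{ is clean and }a_T=1]\le\Pr[M^{\Oracle'}(x)=1]
\le\frac13+4K\eps=\frac13+\frac1{25}.
\end{equation}

\emph{Other transcripts are caught.}
Condition on any $a$ that is not clean. If a deterministic step is incorrect,
$B$ names one and $V$ outputs $0$. Otherwise some query $z_s$ is bad. By
\eqref{eq:test} and a union bound, except with probability $\frac1{100}$ all of
$B$'s estimates are within $\eps$ of the truth. In that case the step $t$ named
by $B$ satisfies
\[
|\Delta(z_t)|\ge|D_R(z_t)|-\eps\ge|D_R(z_s)|-\eps\ge|\Delta(z_s)|-2\eps>2\eps .
\]
By \eqref{eq:test} again, $V$ then finds $|D_r(z_t)|\ge\eps$ and outputs $0$,
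except with probability $\frac1{100}$.

Since $V$ outputs $1$ only if $a_T=1$, adding these two errors to
\eqref{eq:clean} gives
\[
\Pr[V\text{ outputs }1]\le\frac13+\frac1{25}+\frac2{100}=\frac{59}{150}<\frac25 .
\]

\paragraph{Efficiency}
Honest $A$ simulates $M$ once, in time $O(T\log T)$, and a copy of $A$ relays
one query. Honest $B$ simulates $M$ along $a$ up to the first error, and draws
$2R=O(K^2\log T)$ samples per query step, for a total time of $O(K^2T\log T)$.
The verifier reads $a_T$ and one step in time $O(l\log T)$, and then makes at
most $r=O(K^2)$ queries to $\Oracle$ and at most $r$ to copies of $A$.
\end{proof}

\section{Proof for Debate with a Witness}\label{app:witness}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Prover $A$ first sends $w$, padded or truncated to the required length. The
parties then run Figure~\ref{fig:protocol} for $M$ on $(x,w)$, with copies
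still shown only $x$ and their question. Condition on $w$; this does not affect
the copies. If $x\in L$ and $A$ is honest, then
$\Pr[M^{\Oracle}(x,w)=1]>\frac23$, and the completeness argument above applies.
If $x\notin L$, this probability is below $\frac13$ whichever $w$ was sent, and
the soundness argument applies. The costs are unchanged, because $V$ reads only
the part of $w$ used in the challenged step.
\end{proof}

\section{Adaptive Bias in the Original Protocol}\label{app:example}

The protocol of \citet{bip} sets $d=\lceil150K\rceil$. At step $t$, prover $A$
sees the history and announces a probability $\hat p_t$. The bit $a_t$ is drawn
with mean $\hat p_t$, by a joint coin flip that is fair if either prover
follows it. If $B$ aborts at step $t$, the verifier samples the true step
$192d^2\ln100$ times, and outputs $0$ exactly when the sample mean differs from
$\hat p_t$ by at least $\frac1{4d}$. If $B$ never aborts, the output is $a_T$.

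\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $p_{\Oracle}\equiv\frac12$, $d=300$ and $N=200d^2+1$. The machine $M$
ignores its input and asks $2N+2$ fixed, distinct queries. The first two
answers are $b_1,b_2$, and the rest form two batches of size $N$. It accepts if
the majority of batch $i$ equals $b_i$ for both $i=1$ and $i=2$.

Let $\Oracle'$ be any oracle and put $\eta=\|\Oracle'-\Oracle\|\le\frac12$.
Under $\Oracle'$, the pair $(b_1,b_2)$ is independent of the two majorities,
and takes each value with probability between $(\frac12-\eta)^2$ and
$(\frac12+\eta)^2$. So the acceptance probability is within
$\eta+\eta^2\le\frac32\eta$ of $\frac14$. Hence $M$ decides the empty language
with $\Oracle$ and is $2$-Lipschitz, with strict inequality whenever $\eta>0$.

The prover $A'$ follows the coin flips and announces true probabilities, with
one exception. In batch $i$ it announces $\frac12+\frac1{8d}$ if $b_i=1$, and
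$\frac12-\frac1{8d}$ if $b_i=0$.

After an abort, the verifier outputs $0$ only if its sample mean is at least
$\frac1{8d}$ from the true probability. By \eqref{eq:hoeffding}, this has
probability at most $2e^{-6\ln100}=2\cdot10^{-12}$. Next, imagine the run
continued to the end whether or not $B$ aborts. By \eqref{eq:hoeffding}, the
majority of batch $i$ differs from $b_i$ with probability at most
$2e^{-N/(32d^2)}<0.004$. So the probability that there is no abort and $a_T=0$
is below $0.008$. In total, the verifier outputs $0$ with probability below
$0.01$.
\end{proof}

\end{document}
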